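# Incremental LMS Over Large Rings With Temporally Dependent Regressors and Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed-form expressions are given for the steady-state mean-square deviation and excess mean-square error at each node of an incremental LMS network whose regressors and noise are both correlated in time. The data are stationary, the regressors of different nodes are independent, and the noise is spatially uncorrelated, has a bounded spectrum, and is independent of the regressors. For $N$ uniformly well-conditioned nodes and $M$ taps, the normalized error of the expressions is $O(M/N)$, uniformly in the step size, once $N$ exceeds $M$ by a logarithmic factor. This is proved for Gaussian tapped delay lines with spectra bounded above and below and step sizes up to order $1/M$. It is also proved, up to an exponentially small initial-condition term, for regressors of squared norm $O(M)$ with nonexpansive updates and arbitrary temporal dependence. In that case the order $M/N$ is optimal. A further result covers ill-conditioned regressors of small leverage when the total gain per cycle is at most one.**

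***Index Terms*—Adaptive networks, colored noise, energy conservation, incremental algorithm, independence assumption, steady-state analysis.**

## I. Introduction

In an incremental network, a single estimate travels around a ring of nodes, and each node corrects it with its newest measurement. Lopes and Sayed [1] introduced the least-mean-squares (LMS) version of this strategy. Their Theorem 1 gives its steady-state performance at every node.

### A. Temporal Independence

That theorem assumes white noise and Gaussian regressors that are independent over time. A sensor rarely meets these conditions. Successive regressors of a tapped delay line share all but one entry, a static sensor may keep one regressor forever, and measurement noise is often colored.

The usual remedy is to assume that the dependence decays and to let the step size tend to zero (see Section V). A ring offers another mechanism. Between two visits to a node, the estimate passes through $N-1$ other nodes. With large steps, these nodes erase the earlier visit. With small steps, no single node has much influence. This suggests that the small parameter should be the inverse network size.

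### B. Contributions

We keep the independence across nodes and remove both temporal assumptions.

1) We give a performance formula in which the noise term of [1] is replaced by a series in the lag correlations of the data. It reduces to the formula of [1] in the setting treated there.
2) For well-conditioned nodes and $N$ larger than $M$ by a logarithmic factor, we bound its normalized error by $O(M/N)$, uniformly over the admissible step sizes (Theorem 1). Gaussian regressors need a bounded correlation operator. Bounded regressors need neither mixing nor ergodicity, at the price of an exponentially small initial-condition term.
3) For small leverage and a gain per cycle of at most one, we obtain a bound in which the condition number enters only through a logarithmic hypothesis (Theorem 2).
4) We show that the order $M/N$ is attained by bounded regressors, and that the logarithmic hypothesis of Theorem 2 is needed.

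### C. Notation and Paper Organization

The symbol $*$ denotes conjugate transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_p$ the $L^p$ norm of a random quantity. For $W\ge0$ we write $\|x\|_W^2=x^*Wx$. Node indices are taken modulo $N$.

Section II states the problem. Section III derives the two theorems, Section IV gives examples, and Section V discusses earlier work. Two lemmas on random matrix products are proved in the appendices.

## II. Estimation Problem and the Incremental Solution

Each of $N\ge2$ nodes observes a real or complex $1\times M$ regressor $u_{k,i}$ and a measurement $d_k(i)=u_{k,i}w^o+v_k(i)$. For $i\ge0$ and $k=1,\dots,N$, the network computes

$$\psi_k^{(i)}=\psi_{k-1}^{(i)}+\mu_ku_{k,i}^*\big(d_k(i)-u_{k,i}\psi_{k-1}^{(i)}\big),\qquad \psi_0^{(i+1)}=\psi_N^{(i)}. \tag{1}$$

The initial error $\tilde w=w^o-\psi_0^{(0)}$ is deterministic. The mean-square deviation (MSD) and excess mean-square error (EMSE) of node $k$ are

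$$\eta_k(i)=E\|w^o-\psi_{k-1}^{(i)}\|^2,\qquad \zeta_k(i)=E|u_{k,i}(w^o-\psi_{k-1}^{(i)})|^2. \tag{2}$$

## III. Performance Analysis

We compare (1) with a simpler system, one node at a time. The comparison leads to Theorems 1 and 2 at the end of this section.

### A. Data Model and Assumptions

**A1)** The noises are zero-mean, wide-sense stationary, uncorrelated across nodes, and jointly independent of the regressors. The correlation $r_k(m)=Ev_k(i)v_k(i-m)^*$ has a spectral density $S_k$ with $0\le\theta_{\min}\le\mu_kS_k\le\theta$. For white noise, $S_k=r_k(0)$.

**A2)** The $N$ regressor sequences are mutually independent and zero-mean. The law of $u_{k,i}$ and the matrices $R_k(m)=Eu_{k,i}^*u_{k,i-m}$ do not depend on $i$.

Put $R_k=R_k(0)$, $H_k=\mu_kR_k$, $H=\sum_kH_k$, and $h=\sum_k\|H_k\|$. We consider three settings. The first two require, for some $\lambda>0$ and $\chi\ge1$,

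$$\lambda I\le H_k\le\chi\lambda I\qquad\text{for all }k. \tag{3}$$

**(B) Bounded regressors.** Condition (3) holds, $\mu_k\|u_{k,i}\|^2\le\chi M\lambda\le1$ almost surely, and $N\ge CM\log(2M)$.

**(G) Gaussian regressors.** Condition (3) holds. Each regressor sequence is jointly Gaussian, real or circular. For some $\rho\ge1$ and all finitely supported sequences of vectors $x_i$,

$$E\Big|\sum_iu_{k,i}x_i\Big|^2\le\rho\sum_i\|x_i\|_{R_k}^2. \tag{4}$$

Moreover, $\lambda(M+\rho)\le c$ and $N\ge CM\log(2M\rho)$.

**(L) Small leverage.** We have $H>0$, $h\le1$, and $\mu_ku_{k,i}H^{-1}u_{k,i}^*\le\ell$ almost surely. With $\kappa=h/\lambda_{\min}(H)$, we have $\ell\log(N\kappa)\le c$.

Throughout, $c$ and $C$ are sufficiently small and sufficiently large positive constants that may change from line to line. They depend only on $\chi$ in (B) and (G), and are absolute in (L). In both (B) and (L), $\mu_k\|u_{k,i}\|^2\le1$.

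Setting (G) includes shift-structured regressors. If the input spectrum lies in $[s_-,s_+]$ with $s_->0$, then $s_-I\le R_k\le s_+I$. Each input sample occurs in $M$ regressors, so the Cauchy–Schwarz inequality gives (4) with $\rho=Ms_+/s_-$. For fixed $s_\pm$ and a common step size, (G) therefore asks for $\mu\le c/M$ and $N\ge CM\log(2M)$.

### B. The Performance Formula

Define

$$\mathcal F_k(X)=E(I-\mu_ku_{k,i}^*u_{k,i})X(I-\mu_ku_{k,i}^*u_{k,i}).$$

For Gaussian data this equals $X-H_kX-XH_k+H_k\mathrm{Tr}(H_kX)+\gamma H_kXH_k$ on covariance matrices, with $\gamma=1$ for circular data and $\gamma=2$ for real data. Let $B_k=(I-H_{k+1})(I-H_{k+2})\cdots(I-H_{k+N})$ and

$$\boxed{G_k=\mu_k^2r_k(0)R_k+\mu_k^2\sum_{m\ge1}\Big(r_k(m)R_k(m)B_k^m+\big(r_k(m)R_k(m)B_k^m\big)^*\Big).} \tag{5}$$

The predicted error covariances solve $\bar P_k=\mathcal F_k(\bar P_{k-1})+G_k$ around the ring. Explicitly,

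$$\boxed{\bar P_k=(\mathrm{id}-\mathcal F_k\cdots\mathcal F_{k-N+1})^{-1}\sum_{l=0}^{N-1}\mathcal F_k\cdots\mathcal F_{k-l+1}(G_{k-l}).} \tag{6}$$

For white noise, only the first term of (5) remains. If the regressors are also Gaussian and the $R_k$ share their eigenvectors, then $\mathrm{Tr}\,\bar P_{k-1}$ and $\mathrm{Tr}(R_k\bar P_{k-1})$ are the MSD and EMSE expressions of [1]. Common eigenvectors are implicit in [1], where eigencoordinates are passed from one node to the next. They are not required here.

### C. Backward Energy Conservation Relation

Fix $k$ and $i$. Label the $n=iN+k-1$ updates that produce $\psi_{k-1}^{(i)}$ by $t=1,\dots,n$, starting from the most recent. Let $a_t$ be the vector $\sqrt\mu\,u^*$ of update $t$, and put $A_t=a_ta_t^*$ and $\bar A_t=EA_t$. For a vector $x$, define

$$\Phi_t=(I-A_t)\cdots(I-A_1),\qquad y_t=\Phi_tx,\qquad e_t=a_t^*y_{t-1}. \tag{7}$$

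Expanding a square gives the backward counterpart of the energy relation of [1], [2]:

$$\|y_t\|^2+(2-\|a_t\|^2)|e_t|^2=\|y_{t-1}\|^2. \tag{8}$$

Let $\Theta$ be the covariance matrix of the scaled noises $\sqrt\mu\,v$ in this labeling. It couples only indices of the same node, and $\theta_{\min}I\le\Theta\le\theta I$. For a horizon $T$, define the random Hermitian matrix $P_T$ by

$$x^*P_Tx=\sum_{t,s\le T}e_t^*\Theta_{ts}e_s.$$

Iterating (1) and averaging over the noise gives, with $u=u_{k,i}$,

$$\eta_k(i)=E\|\Phi_n^*\tilde w\|^2+\mathrm{Tr}\,EP_n,\qquad \zeta_k(i)=E|u\Phi_n^*\tilde w|^2+E\,uP_nu^*. \tag{9}$$

For sequences of vectors $\xi$ and $\xi'$, introduce the deterministic form and seminorm

$$\mathcal K(\xi,\xi')=\sum_{t,s\le T}\Theta_{ts}\,\xi_{t-1}^*E(a_ta_s^*)\xi'_{s-1},\qquad [\xi]^2=\sum_{t\le T}\|\xi_{t-1}\|_{\bar A_t}^2. \tag{10}$$

We write $\mathcal K(\xi)=\mathcal K(\xi,\xi)$. A subscript $j$ on $\mathcal K$, $[\,\cdot\,]$, or $\Theta$ restricts it to the indices of node $j$. For deterministic $\xi$, the value $\mathcal K(\xi)$ is the mean of the quadratic form $\Theta$ at the vector $(a_t^*\xi_{t-1})_t$. Hence

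$$\theta_{\min}[\xi]^2\le\mathcal K(\xi)\le\theta[\xi]^2,\qquad 0\le\mathcal K_j(\xi)\le\theta[\xi]_j^2. \tag{11}$$

The objects $P_T$, $\mathcal K$, and $\bar P_k$ are linear in $\Theta$. We therefore take $\theta=1$ and $\|x\|=1$ in the derivations.

A *hybrid* network is obtained by replacing some regressor sequences by independent and identically distributed (i.i.d.) sequences with the same marginal laws. The form $\mathcal K$ is not changed by this replacement. Let $\bar E$ denote expectation when all sequences are replaced.

In all three settings, $E\|a_t\|^2A_t\le\bar A_t$. In (G) this follows from $\mathrm{Tr}\,H_k+2\|H_k\|\le1$. Thus (8) gives

$$\bar E\|y_t\|^2\le\bar E\|y_{t-1}\|^2-\bar E\|y_{t-1}\|_{\bar A_t}^2.$$

A cycle without loss would leave $x$ unchanged and force $x^*Hx=0$, which is impossible. Consequently $\bar E\|y_t\|^2$ decays geometrically, $\|B_k\|<1$, and (5) and (6) are well defined.

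If $t$ belongs to node $j$, then $\bar E(y_{t+mN-1}\mid y_{t-1})=B_j^my_{t-1}$. Grouping the terms of (10) by their smaller index shows that, for $T=\infty$,

$$\bar E\mathcal K(y)=\sum_{t\ge1}\bar E\,y_{t-1}^*G_{k-t}\,y_{t-1}=x^*\bar P_{k-1}x.$$

For the infinite horizon, the energy relations give $1/2\le\bar E[y]^2\le1$, and the indices beyond a given $T$ contribute at most $\bar E\|y_T\|^2$. By (11) and the Cauchy–Schwarz inequality, for finite $T$,

$$\big|\bar E\mathcal K(y)-x^*\bar P_{k-1}x\big|\le2\big(\bar E\|\Phi_T\|^2\big)^{1/2},\qquad \bar P_{k-1}\ge\tfrac12\theta_{\min}I. \tag{12}$$

In (B) and (L), (8) gives $\sum_{t>s}|e_t|^2\le\|y_s\|^2$ for every realization. In these settings,

$$\|P_n-P_T\|\le2\|\Phi_T\|,\qquad \|\Phi_n\|\le\|\Phi_T\|\qquad(n\ge T). \tag{13}$$

### D. Removing One Node

Fix a node $j$ and a horizon $T\ge N$. Let $t_1<t_2<\cdots$ be its indices up to $T$, called *visits*. A *run* is a set of $N-1$ consecutive indices containing no visit. Put $\hat a_m=a_{t_m}$ and $\hat e_m=e_{t_m}$.

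The *reduced recursion* is (7) with the factors of node $j$ replaced by $I$. Let $y^\circ$ be its solution starting from $x$. Let $\phi_m$ be zero before $t_m$, equal to $\hat a_m$ at $t_m$, and follow the reduced recursion afterwards. Then

$$z:=y-y^\circ=-\sum_m\hat e_m\phi_m. \tag{14}$$

Define

$$f_m=\hat a_m^*y^\circ_{t_m-1},\qquad g_m=\mathcal K(y^\circ,\phi_m),\qquad z'=-\sum_{m\ge2}\hat e_m\phi_m.$$

Note that $\hat e_1=f_1$. Also, $g_m=q_m^*\hat a_m$ for a vector $q_m$ determined by the other nodes. The comparison error at node $j$ is controlled by

$$\begin{aligned}\mathcal R_j={}&\big(2\|f\|+\|\hat e-f\|\big)\|\hat e-f\|+\big(2[y^\circ]_j+[z]_j\big)[z]_j\\&+2\sum_m|g_m||\hat e_m-f_m|+\big(2[f_1\phi_1]+[z']\big)[z'].\end{aligned} \tag{15}$$

*Lemma 1:* Let $x$ be deterministic. Suppose that, in the original network and in every hybrid, there is an event $\Omega_j$ determined by the nodes other than $j$ such that $E\mathcal R_j1_{\Omega_j}\le\delta_j$ and $\Pr(\Omega_j^c)\le p_j$. In (G), suppose that $p_j=0$. Then

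$$\big|x^*EP_Tx-\bar E\mathcal K(y)\big|\le3\sum_j\delta_j+\big(1+2h\lceil T/N\rceil\big)\sum_jp_j. \tag{16}$$

*Proof:* We first compare $x^*P_Tx$ with $\mathcal K(y)$ in the original network. Node $j$ contributes $\hat e^*\Theta_j\hat e$ to the former and $\mathcal K_j(y)$ to the latter. These differ from $f^*\Theta_jf$ and $\mathcal K_j(y^\circ)$ by at most the first and second terms of (15), respectively. Given the other nodes, the mean of $f^*\Theta_jf$ is exactly $\mathcal K_j(y^\circ)$. The cost on $\Omega_j$ is therefore at most $\delta_j$.

Next we replace the regressor sequences by i.i.d. sequences, one node at a time. By (14), $\mathcal K(y)$ differs from

$$\mathcal K(y^\circ)-2\,\mathrm{Re}\sum_mg_mf_m+|f_1|^2\mathcal K(\phi_1)$$

by at most the last two terms of (15). Each summand of this expression involves at most one regressor of node $j$. Its mean given the other nodes is thus unaffected by the replacement. The cost on $\Omega_j$ is at most $2\delta_j$.

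On $\Omega_j^c$, in (B) and (L), use $0\le\hat e^*\Theta_j\hat e\le1$ and $0\le\mathcal K_j(y)\le\mathcal K(y)\le h\lceil T/N\rceil$. ∎

The EMSE needs one more step, because $u=u_{k,i}$ is not independent of $P_T$. Take $j=k$, so that $t_m=mN$. Let $P^\circ$ be the matrix $P_T$ computed with all regressors of node $k$ set to zero. Write $\mathcal E(\xi)=\sum|a_t^*\xi_{t-1}|^2$, the sum being over the indices $t\le T$ that are not visits. Since $\Theta$ does not couple different nodes,

$$|x^*(P_T-P^\circ)x|\le\|\hat e\|^2+2\sqrt{\mathcal E(y^\circ)\mathcal E(z)}+\mathcal E(z). \tag{17}$$

The matrix $P^\circ$ is independent of $u$. Therefore

$$\big|E\,uP_Tu^*-\mathrm{Tr}(R_kEP_T)\big|\le E\Big[\big(\|u\|^2+\mathrm{Tr}\,R_k\big)\|P_T-P^\circ\|\Big]. \tag{18}$$

### E. Well-Conditioned Data

Assume (B) or (G). Put $\tau=N\lambda$ and $\nu=N/M$. Let $\alpha=\chi M\lambda$ in (B) and $\alpha=12\chi M\lambda$ in (G). Then $\alpha\le1$, $\tau\le\nu$, and $\|a_t\|_p\le C\sqrt\alpha$ for each fixed $p$ used below.

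In (B), take $L=\lceil\nu/\tau\rceil$ and $T=LN$. In (G), take $L=\infty$ and $T=n$.

Let $\Psi_{s,t}=(I-A_{t-1})\cdots(I-A_{s+1})$, and let $\Psi^\circ_{s,t}$ be the corresponding reduced product. To define $\pi_{s,t}$, cut $\Psi_{s,t}$ at the visits, multiply the norms of the pieces, and include a factor $\max(1,\|\hat a_m\|^2)$ for each visit. Then $\pi_{s,t}$ dominates both $\|\Psi_{s,t}\|$ and $\|\Psi_{s,t}^\circ\|$. In (B) it does not depend on node $j$.

*Lemma 2:* There are numbers $1=\beta_0\ge\beta_1\ge\cdots$ such that, in the original network and in every hybrid, $\|\pi_{s,t}\|_{16}\le C\beta_m$ whenever the open interval $(s,t)$ contains $m$ runs. They satisfy

$$\Gamma:=\sum_{m=1}^L\beta_m\le Ce^{-c\tau}/\tau,$$

and $\beta_L\le e^{-c\nu}$ in (B). Moreover, $\big\|\,\|a_t\|^41_{\{\|a_t\|>1\}}\big\|_{24}\le C\lambda$.

The proof is in Appendix A. It follows that

$$\tau(1+\Gamma)\le C(1+\tau),\qquad \alpha\Gamma\le C\frac MNe^{-c\tau}. \tag{19}$$

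A solution $\xi$ of the reduced recursion started at index $s$ satisfies $[\xi]\le\Lambda_s\|\xi_s\|$ and, by (8), $\mathcal E(\xi)\le J_s^2\|\xi_s\|^2$, where

$$\Lambda_s^2=\chi\lambda\sum_{s<t\le T}\|\Psi_{s,t}^\circ\|^2,\qquad J_s^2=1+\sum_{s<t\le T}\|a_t\|^41_{\{\|a_t\|>1\}}\|\Psi_{s,t}^\circ\|^2.$$

At most $2N$ values of $t$ give the same number of runs. Lemma 2 and the inequalities of Minkowski and Hölder then yield

$$\|\Lambda_s\|_{16}^2+\|J_s\|_{12}^2\le C(1+\tau). \tag{20}$$

We shall use the estimate

$$\|Uf_l\|_2\le C\sqrt\lambda\,\beta_{l-1}\|U\|_3. \tag{21}$$

In (G) it holds for every random variable $U$, because conditioning on the other nodes gives $\|f_l\|_{16}\le C\sqrt\lambda\beta_{l-1}$. In (B) it holds, by the same conditioning, whenever $U$ is determined by the other nodes.

Below, $U$ is a product of at most five factors of the types $\pi_{s,t}$, $\Lambda_s$, and $\|\hat a_m\|$. Its $L^3$ norm is at most the product of their $L^{16}$ norms. In (B) we first replace $\|\hat a_m\|$ by $\sqrt\alpha$.

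Since $z_{t_m}=(I-A_{t_m})z_{t_m-1}-\hat a_mf_m$, we have

$$z_{t_m-1}=-\sum_{l<m}\Psi_{t_l,t_m}\hat a_lf_l,\qquad \hat e_m-f_m=\hat a_m^*z_{t_m-1}.$$

Put $b_m=\sum_{l<m}\beta_{m-l}\beta_{l-1}$, so that $b_m\le\Gamma$ and $\sum_mb_m\le\Gamma(1+\Gamma)$. By (21),

$$\|z_{t_m-1}\|_2\le C\sqrt{\alpha\lambda}\,b_m,\qquad \|\hat e_m-f_m\|_2\le C\alpha\sqrt\lambda\,b_m.$$

Also, $\|q_m\|\le\Lambda_0\Lambda_{t_m}$ and

$$[z']\le\sum_{m\ge2}\big(|f_m|+|\hat e_m-f_m|\big)\|\hat a_m\|\Lambda_{t_m}.$$

Using (20), (21), $\lambda\le\alpha$, and $\alpha(1+\Gamma)\le C$, we obtain

$$\begin{aligned}
E\|f\|^2=E[y^\circ]_j^2&\le C\lambda(1+\Gamma),\\
E\|\hat e-f\|^2+E[z]_j^2&\le C\lambda(1+\Gamma)(\alpha\Gamma)^2,\\
E|g_m|^2&\le C\lambda(1+\tau)^2,\\
E[f_1\phi_1]^2&\le C\alpha\lambda(1+\tau),\\
E[z']^2&\le C\alpha\lambda(1+\tau)\Gamma^2.
\end{aligned}$$

The Cauchy–Schwarz inequality now bounds the mean of each term of (15) by $C(1+\tau)\lambda(1+\Gamma)\alpha\Gamma$. By (19), after absorbing powers of $1+\tau$ into the exponential,

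$$E\mathcal R_j\le C\frac M{N^2}e^{-c\tau}. \tag{22}$$

For (17), take $j=k$. The interval $(0,t_m)$ then contains $m$ runs. For all unit vectors $x$ simultaneously, $|\hat e_m|\le\|\hat a_m\|\pi_{0,t_m}$, $\mathcal E(y^\circ)\le J_0^2$, and

$$\sqrt{\mathcal E(z)}\le\sum_m\|\hat a_m\|^2\pi_{0,t_m}J_{t_m}.$$

The last sum has $L^4$ norm at most $C\alpha\Gamma\sqrt{1+\tau}$, and $\sum_m\|\hat a_m\|^2\pi_{0,t_m}^2$ has $L^2$ norm at most $C\alpha\Gamma$. Hence

$$\big(E\|P_T-P^\circ\|^2\big)^{1/2}\le C(1+\tau)\alpha\Gamma\le C\frac MNe^{-c\tau}. \tag{23}$$

### F. Steady-State Behavior

Apply Lemma 1 with (22) and $p_j=0$. The right side of (16) is at most $C(M/N)e^{-c\tau}$. Since $(E\|u\|^4)^{1/2}\le C\,\mathrm{Tr}\,R_k$, (23) bounds (18) by the same quantity times $\mathrm{Tr}\,R_k$.

It remains to treat the terms involving $\Phi$ in (9), (12), and (13). In (G), $T=n$ and $\beta_m\to0$, so those in (9) and (12) vanish as $i\to\infty$.

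In (B), take $j=k$. Then $\|\Phi_T\|\le\pi_{0,T+1}$, which is independent of $u$ and has $L^2$ norm at most $Ce^{-c\nu}$. The truncation errors are absorbed into the previous bound because $\tau\le\nu$. The initial error contributes at most $C\|\tilde w\|^2e^{-c\nu}$ to the MSD, and $\mathrm{Tr}\,R_k$ times this to the EMSE. Restoring $\theta$, we have proved the following result.

***Theorem 1:*** *Consider (1) under A1), A2), and either (B) or (G). Let $\bar P_k$ be given by (5) and (6). At every node $k$,*

$$\boxed{\begin{aligned}\limsup_{i\to\infty}\big|\eta_k(i)-\mathrm{Tr}\,\bar P_{k-1}\big|&\le M\Delta&&\text{(MSD)}\\ \limsup_{i\to\infty}\big|\zeta_k(i)-\mathrm{Tr}(R_k\bar P_{k-1})\big|&\le\mathrm{Tr}(R_k)\,\Delta&&\text{(EMSE)}\end{aligned}} \tag{24}$$

*where*

$$\Delta=C\theta\frac MNe^{-cN\lambda}+C\|\tilde w\|^2e^{-cN/M}.$$

*The second term is absent in (G). The constants depend only on $\chi$.*

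If $\theta_{\min}>0$, then (12) shows that both relative errors are at most $2\Delta/\theta_{\min}$. The first term of $\Delta$ thus gives a relative error of order $(\theta/\theta_{\min})M/N$, from arbitrarily small step sizes up to step sizes of order $1/M$. An initial-condition term is unavoidable in (B), because regressors that never change may fail to span the parameter space.

For white noise, the mean-square error (MSE) equals $\zeta_k(i)+r_k(0)$, so (24) covers it as well.

### G. Ill-Conditioned Data

Assume (L). Define

$$\omega_j=\|H^{-1/2}H_jH^{-1/2}\|\le\ell,\qquad \omega=\sum_j\omega_j\ge1.$$

The number $\omega$ measures how much the nodes differ. It equals one when the $R_k$ are proportional, however ill conditioned they are.

Call a run *good* if every solution $\xi$ of the recursion along it, with starting vector $\xi_{\rm in}$, satisfies

$$\|\xi_{\rm in}\|_H^2+\sum_t\|\xi_{t-1}\|_{\bar A_t}^2\le400\sum_t|a_t^*\xi_{t-1}|^2, \tag{25}$$

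where both sums are over the run.

*Lemma 3:* In setting (L), a run fails to be good with probability at most $p=4Me^{-1/(600\ell)}$.

The proof is in Appendix B. Take $L=\lceil1/(\ell\lambda_{\min}(H))\rceil$ and $T=LN$, so that $hL\le2\kappa/\ell$. Let $\Omega_j$ be the event that at most $1/h$ runs within the horizon are not good. Markov's inequality gives $\Pr(\Omega_j^c)\le hLp$, whatever the dependence between runs.

Let $\xi$ solve the reduced recursion with a jump $w_m$ added at each visit $t_m$. Put $V=\sum_m\|\xi_{t_m}\|_H^2$. A jump increases the squared norm by at most $2|\xi_{t_m}^*w_m|$. By (8), both $\max_t\|\xi_t\|^2$ and $\mathcal E(\xi)$ are at most

$$J=\|\xi_0\|^2+2\sqrt V\Big(\sum_m\|w_m\|_{H^{-1}}^2\Big)^{1/2}.$$

On any segment without visits, the left side of (25) is at most $2hJ$. On $\Omega_j$, at most $1/h+2$ maximal segments are incomplete or not good. Summing over all segments, with (25) for the good ones, gives a total of at most $CJ$. In particular, $V\le CJ$. Solving for $J$ and using $H\le I\le H^{-1}$, we find on $\Omega_j$ that

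$$[\xi]^2+\mathcal E(\xi)+\sum_m\|\xi_{t_m-1}\|_H^2\le C\Big(\|\xi_0\|^2+\sum_m\|w_m\|_{H^{-1}}^2\Big). \tag{26}$$

We use (26) in three ways, always on $\Omega_j$.

1) For $\xi=y^\circ$, it gives $[y^\circ]\le C$, $\|f\|^2\le C\ell$, and $[y^\circ]_j^2\le C\omega_j$. The quantity $[y^\circ]_j^2$ is the mean of $\|f\|^2$ given the other nodes.
2) For $\xi=z$, the jumps are $-\hat a_m\hat e_m$. We get $\|\hat e-f\|+[z]_j\le C\ell\|\hat e\|$, and hence $\|\hat e\|\le2\|f\|$. Likewise, $\mathcal E(z)$, $[z']^2$, and $[f_1\phi_1]^2$ are at most $C\ell\|f\|^2$.
3) For $\xi_0=0$ and arbitrary jumps, $|\sum_mq_m^*w_m|^2=|\mathcal K(y^\circ,\xi)|^2\le C\sum_m\|w_m\|_{H^{-1}}^2$. Thus $\sum_m\|q_m\|_H^2\le C$, and the mean of $\|g\|^2$ given the other nodes is at most $C\omega_j$.

It follows that $E\mathcal R_j1_{\Omega_j}\le C\ell\omega_j$. Since $M=\mathrm{Tr}(H^{-1}H)\le N\ell$, the right side of (16) is at most

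$$C\omega\ell+CN^2\kappa^2\ell^{-2}e^{-1/(600\ell)}\le C\omega\ell,$$

where we used $\ell\log(N\kappa)\le c$.

By (17), $\|P_T-P^\circ\|\le C\ell$ on $\Omega_k$, and this norm is always at most one. The event $\Omega_k$ is independent of $u$, so (18) is at most $C\ell\,\mathrm{Tr}\,R_k$.

Finally, $\|\Phi_T\|$ is at most the product $\pi$ of the norms of the $L$ run products for $j=k$, and $\pi$ is independent of $u$. By (8) and (25), the product along a good run has squared norm at most $1-\lambda_{\min}(H)/400$. Hölder's inequality gives

$$E\pi^2\le\big(1-\lambda_{\min}(H)/400\big)^L+p\le Ce^{-c/\ell},$$

and the same bound holds under $\bar E$. Inserting these bounds in (9), (12), and (13) proves the second result.

***Theorem 2:*** *Consider (1) under A1), A2), and (L). Then (24) holds at every node with*

$$\Delta=C\theta\omega\ell+C\|\tilde w\|^2e^{-c/\ell},$$

*where $c$ and $C$ are absolute constants.*

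## IV. Examples

All nodes use the same step size $\mu$ in this section. A regressor is called *frozen* if it is drawn once and then kept for all times.

### A. Effect of Colored Noise

Take $M=1$ and identical nodes with unit-variance Gaussian regressors. Let regressors and noise be first-order autoregressive, with real coefficients $\varrho_u$ and $\varrho_v$ in $(-1,1)$. Then (5) multiplies the MSD and EMSE of [1] by

$$\frac{1+\varrho_u\varrho_v(1-\mu)^N}{1-\varrho_u\varrho_v(1-\mu)^N}.$$

The correction is of order one when $\mu N$ is bounded and $\varrho_u\varrho_v\ne0$. It disappears as $\mu N\to\infty$.

### B. The Order $M/N$ Is Attained

In this example and the next, the noise is white, $\tilde w=0$, and each regressor sequence is frozen or i.i.d., with finitely many values. Condition on the frozen regressors. Let $S$ and $Q$ be the conditional means of $\sum_ku_{k,i}^*u_{k,i}$ and $\sum_kr_k(0)u_{k,i}^*u_{k,i}$.

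One cycle maps the error covariance $X$ to $X-\mu(SX+XS)+\mu^2Q+O(\mu^2\|X\|+\mu^3)$, and the error stays in the range of $S$. As $\mu\to0$, the steady-state covariance divided by $\mu$ therefore tends to

$$\int_0^\infty e^{-tS}Qe^{-tS}\,dt. \tag{27}$$

The limit of $\bar P_k/\mu$ is the same integral with $ES$ and $EQ$.

Let $M\ge2$, let $N\ge2M$ be even, and put $m=N/(2M)$. Each regressor is $\sqrt M$ times a uniformly chosen coordinate vector with a random sign. Half of the nodes are frozen and have noise variance 2. The others are i.i.d. and have noise variance 1. For large enough $N$ this is setting (B) with $\chi=1$, $\lambda=\mu$, and $\theta=2\mu$.

Let $Y$ be binomial with parameters $N/2$ and $1/M$. By (27), the steady-state MSD divided by $\mu M$ tends to

$$E\frac{2Y+m}{2(Y+m)}=\frac34-\frac1{8m}E\frac{(Y-m)^2}{Y+m},$$

whereas the prediction tends to $3/4$. The variance $v$ of $Y$ is at least $m/2$, and its third central moment is at most $v$. By the Cauchy–Schwarz inequality, the last expectation is at least $v/(2m+1)\ge1/6$. The discrepancy is thus at least $M/(24N)$, which matches Theorem 1.

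### C. The Logarithmic Hypothesis in Theorem 2 Is Needed

Let $x$ be the unit vector with equal entries, $\delta=1/M$, and $D=I-(1-\delta)xx^*$. Each of $N_0=\lfloor\frac12M\log M\rfloor$ nodes has noise variance 1 and a frozen regressor equal to a uniformly chosen row of $D$ with a random sign. One further node has regressor $\pm\delta x^*$ and noise variance 2.

Here $H=\mu\big((N_0/M)D^2+\delta^2xx^*\big)$. We may take $\ell=M/N_0$, and we have $\omega\le1+\ell$ and $\kappa\le2M^2$ for large $M$. Thus $\omega\ell\to0$ while $\ell\log(N\kappa)$ stays bounded.

By (27), as $\mu\to0$ the EMSE of the last node divided by $\mu\delta^2$ tends to

$$\frac12+\delta^2E\int_0^\infty(x^*e^{-tS}x)^2\,dt. \tag{28}$$

The predicted value is $\frac12+\frac1{2(N_0/M+1)}$, which tends to $1/2$ as $M\to\infty$.

By the coupon collector's theorem, some row of $D$ is never chosen, with probability tending to one. Normalize the corresponding column of $D^{-1}$ to a unit vector $b$. Then $\|b-x\|=O(M^{-1/2})$ and $b^*Sb\le\delta^2$. Jensen's inequality gives

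$$x^*e^{-tS}x\ge e^{-t\delta^2}-2\|b-x\|.$$

By Fatou's lemma, the lower limit of (28) is at least 1. The true EMSE is asymptotically at least twice the prediction. Hence the constant in $\ell\log(N\kappa)\le c$ cannot be taken arbitrarily large.

## V. Remarks and Future Work

Later analyses of incremental LMS, such as [3]–[5], compare it with other architectures or describe its transient, while keeping temporal independence.

For a single filter with dependent data, stability and small-step performance are treated in [6]–[9], and exact moment recursions for specific input models in [10]. Finite-time bounds for Markovian data appear in [11] and [12], under drift or mixing conditions. Small-step Gaussian limits for dependent unbounded regressors are obtained in [13]. When the lag correlations are summable, $G_k/\mu_k^2$ tends for small steps to the long-run covariance of $u_{k,i}^*v_k(i)$, which is the classical driving term in this literature. Theorem 1 adds a formula with a proved error bound over a whole range of step sizes and an explicit dependence on $M$ and $N$. In setting (B) it needs no decay of the regressor dependence.

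The closest idea known to us is that of Tu, Frostig, and Soltanolkotabi [14], who showed that many independent trajectories can replace mixing. Their results give the order of the risk of batch least squares. Here the estimator is recursive with a constant step size, and its error is identified including the leading constant.

Several tools are borrowed. Lemma 1 combines Lindeberg's replacement method [15] with a standard leave-one-out expansion, applied to the whole data sequence of a node. Controlling random matrix products through trace moments is also an established technique; see [16].

The results have limits. The constants are not optimized, so the theorems do not certify small networks such as the one with $N=20$ and $M=10$ simulated in [1]. We have not shown that the logarithm in Theorem 1 is necessary. Some restriction on Gaussian dependence is needed: for $M=1$ and frozen Gaussian regressors, the cycle is expanding with positive probability at every step size. With colored noise, the MSE contains a cross term that we have not evaluated. Ill-conditioned data with $h>1$ and dependence between nodes are left for future work.

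## Appendix A
## Proof of Lemma 2

We use two published inequalities.

- *Araki–Lieb–Thirring* [17]. For Hermitian $B$, $X\ge0$, and real $q\ge1$, we have $\mathrm{Tr}(BXB)^q\le\mathrm{Tr}(|B|^{2q}X^q)$.
- *Gaussian Hölder inequality* [18, Theorem 1(i)]. Let $X_1,\dots,X_m$ be centered, jointly Gaussian vectors whose joint covariance is at most $\rho$ times its block diagonal. Then $E\prod_lF_l(X_l)\le\prod_l\|F_l(X_l)\|_\rho$ for nonnegative measurable $F_l$. Circular vectors are covered by passing to real and imaginary parts.

*One factor.* Let $q\ge1/\alpha$. For $0\le s\le\alpha$, convexity gives $(1-s)^{2q}\le e^{-2s/\alpha}\le1-3s/(4\alpha)$. In (B) this yields

$$E|I-A_t|^{2q}\le(1-c/M)I \tag{29}$$

for all such $q$, and we put $q_{\max}=\infty$.

In (G), put $q_{\max}=1/(8\chi\lambda)$ and $\sigma=2q_{\max}$, and let $1/\alpha\le q\le q_{\max}$. The step-size condition ensures that $\sigma\ge96\chi(M+\rho)$. The Gaussian moment generating function gives $Ee^{\sigma\|a_t\|^2}\le2^{M/2}\le e^{\sigma/2}$. Splitting at $\|a_t\|^2=\alpha$ and $\|a_t\|^2=2$, we have

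$$|I-A_t|^{2q}\le I-\frac3{4\alpha}A_t1_{\{\|a_t\|^2\le\alpha\}}+e^{\sigma(\|a_t\|^2-2)}I.$$

Markov's inequality gives $\Pr(\|a_t\|^2>\alpha)\le1/12$. Also, $E|x^*a_t|^4\le3\|x\|_{\bar A_t}^4$. By the Cauchy–Schwarz inequality, $EA_t1_{\{\|a_t\|^2\le\alpha\}}\ge\bar A_t/2$. The mean of the right side is therefore at most $\big(1-\frac1{32\chi M}+e^{-\sigma}\big)I$, which proves (29).

The same exponential moment gives $E\max(1,\|a_t\|^2)^{2q}\le2$ and $\Pr(\|a_t\|>1)\le e^{-\sigma/2}$. By the Cauchy–Schwarz inequality, the last norm in Lemma 2 is at most $Ce^{-\sigma/96}\le C\lambda$. In (B) that norm is zero.

*One run.* Let $\Psi$ be a product of $l\le N-1$ consecutive factors, which are independent. Applying the trace inequality and (29) once per factor gives

$$E\|\Psi\|^{2q}\le E\,\mathrm{Tr}(\Psi\Psi^*)^q\le M(1-c/M)^l. \tag{30}$$

Let $Y$ be the norm of a run product, possibly multiplied by the factor of the following visit. Then $EY^{2q}\le2Me^{-c(N-1)/M}$, which is at most $e^{-c\nu}$ because $\nu\ge C\log(2M)$. For $q<1/\alpha$, use Jensen's inequality and $\nu\alpha\ge\tau$. Altogether,

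$$EY^{2q}\le e^{-c\min(\tau q,\nu)}\qquad\text{for finite }0<q\le q_{\max}. \tag{31}$$

*Several runs.* Suppose the interval contains $m\ge1$ runs, with variables $Y_1,\dots,Y_m$. Put $d=m$ in (B) and $d=\min(m,\rho)$ in (G). Each $Y_l$ involves each node at most once. By A2) and (4), the corresponding Gaussian blocks satisfy the covariance condition above, also in every hybrid.

Apply the ordinary Hölder inequality if $d=m$, and the Gaussian one otherwise. Taking $q=16d$ in (31) gives

$$\Big\|\prod_lY_l\Big\|_{32}\le\beta_m:=\exp\big(-c\min(\tau m,\nu m/d)\big).$$

Besides these variables, $\pi_{s,t}$ contains at most two incomplete runs and one visit. Each of these three factors is at most one in (B). In (G), each has $L^{96}$ norm at most 2, by the bounds above at $q=q_{\max}$. Hölder's inequality gives $\|\pi_{s,t}\|_{16}\le8\beta_m$, also for $m=0$.

*Summation.* In (B), $\nu\le\tau L\le2\nu$. Hence $\beta_m\le e^{-c\tau m}$ for $m\le L$, and $\beta_L\le e^{-c\nu}$. In (G),

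$$\Gamma\le\sum_{m\ge1}\Big(e^{-c\tau m}+e^{-c\nu\max(1,m/\rho)}\Big)\le\frac1{e^{c\tau}-1}+C\rho e^{-c\nu},$$

with $\nu\ge C\log(2\rho)$ and $\nu\ge\tau$. Both cases give $\Gamma\le Ce^{-c\tau}/\tau$ after decreasing $c$. ∎

## Appendix B
## Proof of Lemma 3

We use the matrix Freedman inequality [19, Corollary 1.3]. Let $X_t$ be $M\times M$ martingale differences with $\|X_t\|\le b$. Suppose that $\sum_tE_{t-1}X_tX_t^*$ and $\sum_tE_{t-1}X_t^*X_t$ have norm at most $v$. Then

$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge s\Big)\le2M\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

Relabel the run as $t=1,\dots,N-1$, and define

$$\tilde A_t=H^{-1/2}A_tH^{-1/2},\qquad W_t=\sum_{s\le t}\tilde A_s,\qquad Z_t=H^{-1/2}(I-\Phi_t)H^{-1/2}.$$

Then $0\le\tilde A_t\le\ell I$, $E(\tilde A_t-E\tilde A_t)^2\le\ell E\tilde A_t$, and $(1-\ell)I\le EW_{N-1}\le I$. We may assume $\ell\le1/4$.

Start from $x=H^{-1/2}\varphi$ with $\|\varphi\|=1$, and put $\mathcal E_t=\sum_{s\le t}|e_s|^2$. From $x-y_t=\sum_{s\le t}a_se_s$ and (8),

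$$\|Z_t\varphi\|^2\le\|W_t\|\mathcal E_t,\qquad \mathcal E_t\le\|x\|^2-\|y_t\|^2\le2\,\mathrm{Re}\,x^*(x-y_t)\le2\|Z_t\varphi\|. \tag{32}$$

In particular, $\|Z_t\|\le2\|W_t\|$. The identity $I-\Phi_t=\sum_{s\le t}A_s\Phi_{s-1}$ gives

$$W_{N-1}=Z_{N-1}+\sum_t(E\tilde A_t)HZ_{t-1}+\sum_t(\tilde A_t-E\tilde A_t)HZ_{t-1}. \tag{33}$$

Multiply each term of the last sum by the indicator of $\|W_{t-1}\|\le2$. Since $\|H\|\le1$, the resulting martingale differences have norm at most $4\ell$. Their first variance sum is at most $16\ell\sum_tE\tilde A_t\le16\ell I$. Their second has norm at most $16\ell\sum_t\|H^{1/2}\bar A_tH^{1/2}\|\le16\ell$.

Apply Freedman's inequality with $s=1/4$ to this martingale and to $W_{N-1}-EW_{N-1}$. Except with probability $4Me^{-1/(600\ell)}$, we have $\frac12I\le W_{N-1}\le2I$, all the indicators equal one, and the last sum in (33) has norm at most $1/4$.

On this event, write $\mathcal E=\mathcal E_{N-1}$. By (32), $\|x-y_t\|^2\le\|Z_t\varphi\|^2\le2\mathcal E$. The Cauchy–Schwarz inequality, $\sum_tE\tilde A_t\le I$, and $h\le1$ give

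$$\Big\|\sum_t(E\tilde A_t)HZ_{t-1}\varphi\Big\|^2\le\sum_t\|x-y_{t-1}\|_{\bar A_t}^2\le2\mathcal E.$$

Applying (33) to $\varphi$ now yields $\frac12\le2\sqrt{2\mathcal E}+\frac14$, so $\|x\|_H^2=1\le128\,\mathcal E$. Finally,

$$\sum_t\|y_{t-1}\|_{\bar A_t}^2\le2\|x\|_H^2+4\mathcal E\le260\,\mathcal E.$$

These two bounds hold for every $\varphi$ and imply (25). ∎
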